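# Logarithmic Complexity of Joint Sparse Constrained Canonical Correlation Analysis Below a Sharp Objective Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint sparse constrained canonical correlation analysis (JSCCCA) is solved by applying an alternating minimization algorithm to a penalized model. The existing guarantee assumes restricted isometry and gives an $\epsilon$-stationary point in $O(1/\epsilon)$ iterations. We study this algorithm with a bounded number of warm-started inner steps. Whenever the normalized objective starts below $1/2$, we prove linear convergence and an $O(\log(1/\epsilon))$ bound for arbitrary data, with data-dependent constants. For $N$ samples, $m$ components, and penalty $\beta>2m/N$, this covers every feasible start with nonnegative total correlation. The normalized limit is then an exact stationary point of the unpenalized model. No larger absolute constant can replace $1/2$, since order $\epsilon^{-1/3}$ iterations may be needed just above it. For every penalty and start, the whole sequence still converges, with complexity $o(\epsilon^{-1/2})$. Under a rank condition weaker than restricted isometry, it converges linearly whenever its limit is a local minimizer.**

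***Index Terms*—$\ell_{2,0}$-norm, alternating minimization, canonical correlation analysis (CCA), linear convergence, Łojasiewicz inequality.**

## I. Introduction

Canonical correlation analysis (CCA) extracts correlated features from two groups of variables. In fault detection, it is useful to prescribe how many variables enter these features. For this purpose, Xiu, Pan, Yang, and Liu [1] introduced joint sparse constrained CCA (JSCCCA) and an alternating minimization algorithm (AMA). Their main result [1, Theorem 8] assumes a scalable restricted isometry property (SRIP) and bounds the number of iterations needed for $\epsilon$-stationarity by $O(1/\epsilon)$. Its convergence argument concerns accumulation points, and it follows the analysis of regularized sparse CCA in [2].

The usual route to stronger conclusions is the Kurdyka–Łojasiewicz inequality. It gives convergence of bounded descent sequences [3], [4], and it has been applied to trace problems on products of Stiefel manifolds [5]. However, the resulting rates, including the recent ones in [6], depend on an exponent that must be determined separately. Exponent $1/2$ yields linear convergence.

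The closest earlier results establish this exponent for related models. Liu, Wu, and So [7] treat $\mathrm{Tr}(Z^\top H_1ZH_2)$ on one Stiefel manifold. Wu, Pan, and Bi [8] treat sparse quadratic forms on a sphere, and Li and Pong [9] give calculus rules for finitely many pieces. In block sparse principal component analysis, Solari [10] obtains linear rates at nondegenerate maximizers. Quadratic structure alone is not enough, since the sharp exponent for piecewise linear-quadratic functions on a sphere is $3/4$ [11]. None of these results covers JSCCCA, which couples two Stiefel blocks with two row-sparse blocks.

The main observation of this article is that the Lagrange multipliers of the two Stiefel blocks nearly agree. Below an explicit objective level, their difference is bounded by a multiple of the gradient norm. The two blocks can then be stacked and treated as one symmetric eigenvalue problem.

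Our contributions are as follows.

1) For arbitrary data and any number of components, AMA converges linearly and has complexity $O(\log(1/\epsilon))$ if the normalized objective starts below $1/2$. Repeated correlations and collinear variables are allowed. The normalized limit is stationary for the unpenalized model.
2) For arbitrary penalty and start, the whole sequence converges without SRIP or a boundedness assumption. Under a weak rank condition, convergence to a local minimizer is always linear.
3) The absolute constant $1/2$ is optimal for logarithmic complexity, even under SRIP.

Section II collects the tools, and Section III states the model and the algorithm. Section IV proves the main result, Theorem 9. Section V gives the lower bound, and Section VI concludes.

## II. Notations and Preliminaries

This section fixes the notation and records two classical tools.

### A. Notations

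We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The set $\mathrm{supp}(A)$ indexes the nonzero rows of $A$, and $\|A\|_{2,0}$ is its size. For an index set $S$, $X_S$ consists of columns of a data matrix $X$, while $A_S$ consists of rows of a coefficient matrix $A$. For an orthogonal projector $P$, let $P^\perp=I-P$.

Let $\mathcal M=\{C\in\mathbb R^{N\times m}:C^\top C=I\}$, where $m\le N$. Its tangent projection and polar retraction are
$$\Pi_C(E)=E-\tfrac12C(C^\top E+E^\top C),\qquad \mathcal R_C(V)=(C+V)(I+V^\top V)^{-1/2}.$$
For tangent $V$, the identity $C+V=\mathcal R_C(V)(I+V^\top V)^{1/2}$ gives
$$\|\mathcal R_C(V)-C-V\|\le\min\{\|V\|,\tfrac12\|V\|^2\}.\tag{1}$$

### B. Preliminaries

The first tool is the Łojasiewicz gradient inequality [12], combined with a finite covering. The formulation through the distance to the critical values follows Josz [13].

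*Lemma 1:* A real-analytic function $f$ on a compact real-analytic Riemannian manifold has a finite set $\mathcal U$ of critical values. There are $c>0$ and $\nu\in(1,2)$ such that $\mathrm{dist}(f(x),\mathcal U)^\nu\le c\|\mathrm{grad}f(x)\|^2$ for all $x$.

The second is a trace version of the Temple–Kato bound [14].

*Lemma 2:* Let $H$ be symmetric with at least two distinct eigenvalues, any two of which differ by at least $\mu$. Let $\mathcal V(H)$ be the set of sums of $m$ eigenvalues, with repetition allowed. If $Z$ has $m$ orthonormal columns, then
$$\mathrm{dist}\big(\mathrm{Tr}(Z^\top HZ),\mathcal V(H)\big)\le\frac2\mu\|HZ-ZZ^\top HZ\|^2.$$

*Proof:* Rotate the columns $z_i$ of $Z$ so that $Z^\top HZ=\mathrm{diag}(a_i)$. Choose consecutive distinct eigenvalues with $h\le a_i\le h'$. Since $(H-hI)(H-h'I)\succeq0$,
$$\|Hz_i-a_iz_i\|^2\ge(a_i-h)(h'-a_i)\ge\frac\mu2\min\{a_i-h,h'-a_i\}.$$
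Summing over $i$ proves the claim. ∎

## III. Joint Sparse Constrained CCA

This section recalls the model and the algorithm of [1] in a convenient scaling.

### A. Model Construction

Let $X\in\mathbb R^{N\times p}$, $Y\in\mathbb R^{N\times q}$, $1\le s_1\le p$, and $1\le s_2\le q$. Set
$$\mathcal S_1=\{A\in\mathbb R^{p\times m}:\|A\|_{2,0}\le s_1\},\qquad \mathcal S_2=\{B\in\mathbb R^{q\times m}:\|B\|_{2,0}\le s_2\}.$$
The JSCCCA model is
$$\min_{A\in\mathcal S_1,\,B\in\mathcal S_2}-\frac1N\mathrm{Tr}(A^\top X^\top YB)\quad\text{s.t.}\quad XA\in\mathcal M,\ YB\in\mathcal M.\tag{2}$$
Its penalized version, with $\beta>0$, minimizes
$$F(W)=-\frac1N\mathrm{Tr}(C^\top D)+\frac\beta2\|XA-C\|^2+\frac\beta2\|YB-D\|^2$$
over $W=(A,B,C,D)\in\Omega=\mathcal S_1\times\mathcal S_2\times\mathcal M\times\mathcal M$. Put $\lambda=1/(N\beta)$. In terms of the *normalized objective* $\Phi=F/\beta+\lambda m$, this is
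$$\min_{W\in\Omega}\ \Phi(W)=\frac12\Big(\|XA-C\|^2+\lambda\|C-D\|^2+\|YB-D\|^2\Big).\tag{3}$$

### B. Optimization Algorithm

Fix $\alpha_0,\gamma_0,\sigma>0$, $\eta,\delta\in(0,1)$, and an integer $J\ge1$. AMA uses two kinds of inner steps.

1) An *improved iterative hard thresholding (IIHT) step* forms $A^+$ by keeping $s_1$ rows of largest norm in $A-\alpha X^\top(XA-C)$, with ties broken arbitrarily. Here $\alpha$ is the largest of $\alpha_0,\alpha_0\eta,\dots$ for which $\Phi$ decreases by at least $\frac\sigma2\|A^+-A\|^2$. The step for $B$ is analogous.

2) A *manifold constrained gradient descent (MCGD) step* uses the directions
$$V_C=\Pi_C(XA+\lambda D),\qquad V_D=\Pi_D(YB+\lambda C),$$
which solve the tangent subproblems [1, (6)]. It sets $C^+=\mathcal R_C(\gamma V_C)$. Here $\gamma$ is the largest of $\gamma_0,\gamma_0\eta,\dots$ for which $\Phi$ decreases by at least $\delta\gamma\|V_C\|^2$. The step for $D$ is analogous.

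**Algorithm 1** AMA for Solving (3)

**Input:** $W^0\in\Omega$. **For** $k=0,1,\dots$ **do**

1. Starting from $W^k$, update $A$ and then $B$, each by between $1$ and $J$ IIHT steps.
2. Update $C$ and then $D$, each by between $1$ and $J$ MCGD steps. Call the result $W^{k+1}$.

Any inner stopping rule is allowed within these limits. The pseudocode in [1] initializes the inner loops at zero, whereas its convergence proof uses descent from the current iterate. We follow the proof and use warm starts.

## IV. Convergence Analysis

This section reduces (3) to a problem on $\mathcal M\times\mathcal M$ and then proves the guarantees.

### A. Optimality Condition

A *support pair* $(S,T)$ consists of index sets of sizes $s_1$ and $s_2$. It *carries* $W$ if $\mathrm{supp}(A)\subseteq S$ and $\mathrm{supp}(B)\subseteq T$. Define
$$r_{S,T}(W)^2=\|X_S^\top(XA-C)\|^2+\|Y_T^\top(YB-D)\|^2+\|V_C\|^2+\|V_D\|^2.$$
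Let $r(W)$ be the same quantity with the exact supports of $A$ and $B$. Thus $r(W)\le r_{S,T}(W)$ whenever $(S,T)$ carries $W$.

*Definition 3:* A point $W\in\Omega$ is *stationary* if $r(W)=0$, and *$\epsilon$-stationary* if $r(W)^2\le\epsilon$. It is a *strict saddle* if it is stationary and $\Phi$ has zero first derivative and negative second derivative at $W$ along some smooth curve in $\Omega$.

The measure in [1] multiplies the first two terms by $\beta^2$. This changes $\epsilon$ only by a constant factor.

*Definition 4:* A feasible point $(A,B)$ of (2) is *stationary* if, for some symmetric $\Sigma$, the rows of $X^\top(YB-XA\Sigma)$ in $\mathrm{supp}(A)$ and the rows of $Y^\top(XA-YB\Sigma)$ in $\mathrm{supp}(B)$ vanish.

These are the classical CCA equations for the selected variables.

The *margin* $\theta(W)$ is the smallest eigenvalue of
$$I-(XA-C)^\top(XA-C)-(YB-D)^\top(YB-D).$$
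It is continuous and satisfies
$$1-2\Phi(W)\le\theta(W)\le1.\tag{4}$$

For a support pair $(S,T)$, let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X_S$ and $Y_T$. Define
$$H=\begin{bmatrix}P^\perp+\lambda I&-\lambda I\\-\lambda I&Q^\perp+\lambda I\end{bmatrix},\qquad Z=\frac1{\sqrt2}\begin{bmatrix}C\\D\end{bmatrix},$$
$$\varphi(C,D)=\mathrm{Tr}(Z^\top HZ)=\frac12\Big(\|P^\perp C\|^2+\lambda\|C-D\|^2+\|Q^\perp D\|^2\Big).$$
We take the following three quantities over all support pairs.

- $\mathcal V$ is the union of the sets $\mathcal V(H)$.
- $\mu$ is the least distance between two distinct eigenvalues of the same $H$.
- $\tau$ is the minimum of $1$ and all nonzero singular values of $X_S$ and $Y_T$.

For all data, $\mathcal V$ is finite and $\mu,\tau>0$.

Write $U_1=C^\top P^\perp C$, $U_2=D^\top Q^\perp D$, and $K=C^\top D=K_s+K_a$, where $K_s$ is symmetric and $K_a$ is skew-symmetric. The Riemannian gradient of $\varphi$ has blocks
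$$\begin{aligned}R_1&=P^\perp C+\lambda(C-D)-C\Lambda_1,\\ R_2&=Q^\perp D+\lambda(D-C)-D\Lambda_2,\end{aligned}\qquad \Lambda_i=U_i+\lambda(I-K_s).\tag{5}$$
Let $g^2=\|R_1\|^2+\|R_2\|^2$.

Suppose that $(S,T)$ carries $W$, and put $e_1=XA-PC$ and $e_2=YB-QD$. By orthogonality,
$$\Phi=\varphi+\tfrac12\big(\|e_1\|^2+\|e_2\|^2\big).$$
The columns of $e_1$ lie in the range of $X_S$, so $\|X_S^\top(XA-C)\|=\|X_S^\top e_1\|\ge\tau\|e_1\|$. Also, $R_1=\Pi_C(e_1)-V_C$. The same relations hold for the second block. Therefore
$$0\le\Phi-\varphi\le\frac{r_{S,T}(W)^2}{2\tau^2},\qquad g^2\le\frac{2\,r_{S,T}(W)^2}{\tau^2}.\tag{6}$$
In particular, $r_{S,T}(W)=0$ implies $XA=PC$, $YB=QD$, and $g=0$.

### B. Theoretical Guarantee

For a sequence generated by Algorithm 1, write $\Phi_k=\Phi(W^k)$ and $\Delta_k=\Phi_k-\Phi_{k+1}$. For $k\ge1$, let $(S_k,T_k)$ be the rows kept by the last IIHT steps producing $W^k$, and put $r_k=r_{S_k,T_k}(W^k)$. We begin with descent estimates of the kind used in [1] and [4].

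*Theorem 5:* For every $\ell>0$, there is $b=b(\ell)>0$ such that every sequence with $\Phi_0\le\ell$ satisfies
$$\|W^{k+1}-W^k\|^2\le b\Delta_k,\qquad r_{k+1}^2\le b\Delta_k.\tag{7}$$

*Proof:* Below, $c$ denotes constants depending only on $\ell$, the problem, and the algorithm parameters.

In an IIHT step, $A^+$ is a nearest point of $\mathcal S_1$ to $A-\alpha\nabla_A\Phi$. Comparison with $A\in\mathcal S_1$ gives
$$\langle\nabla_A\Phi,A^+-A\rangle\le-\frac{\|A^+-A\|^2}{2\alpha}.$$
Hence every $\alpha\le1/(\|X\|_2^2+\sigma)$ is accepted.

As a function of $C\in\mathcal M$, $\Phi$ equals a constant minus $\langle E,C\rangle$, where $E=XA+\lambda D$ and $\|E\|\le\sqrt{2\ell}+(1+\lambda)\sqrt m$. By (1), an MCGD step decreases $\Phi$ by at least $\gamma(1-\gamma\|E\|/2)\|V_C\|^2$. Hence every $\gamma$ with $\gamma\|E\|\le2(1-\delta)$ is accepted. The step has length at most $2\gamma\|V_C\|$.

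The same arguments apply to $B$ and $D$, so all step sizes are bounded above and away from zero. Every inner step of iteration $k$, and every MCGD direction used in it, thus has norm at most $c\sqrt{\Delta_k}$. There are at most $4J$ inner steps. Therefore $W^k$ and all intermediate points lie within $c\sqrt{\Delta_k}$ of $W^{k+1}$.

At the start of the last step for $A$, we have $X_S^\top(XA-C)=(A-A^+)_S/\alpha$ with $S=S_{k+1}$, and similarly for $B$. Thus each of the four blocks of $r_{S_{k+1},T_{k+1}}$ has norm at most $c\sqrt{\Delta_k}$ at one of these points. The first two blocks are linear in $W$. The last two are Lipschitz on the sublevel set, where $XA$ and $YB$ are bounded. Moving each block to $W^{k+1}$ proves (7). ∎

The next theorem is the key step. It is a Łojasiewicz inequality with exponent $1/2$ and an explicit constant, valid wherever the margin is positive.

*Theorem 6:* If $(S,T)$ carries $W\in\Omega$ and $\theta(W)\ge\theta>0$, then
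$$\|\Lambda_1-\Lambda_2\|=\|U_1-U_2\|\le\frac{1+8\lambda}{\sqrt2\,\theta}\,g,\tag{8}$$
and
$$\mathrm{dist}(\Phi(W),\mathcal V)\le\kappa(\theta)\,r_{S,T}(W)^2,\qquad \kappa(\theta)=\frac1{\tau^2}\left(\frac12+\frac{4(1+8\lambda)^2}{\mu\theta^2}\right).\tag{9}$$

*Proof:* Split (5) as $R_i=E_i-L_i$, where
$$\begin{aligned}E_1&=P^\perp C-CU_1,&L_1&=\lambda(D-CK_s),\\E_2&=Q^\perp D-DU_2,&L_2&=\lambda(C-DK_s).\end{aligned}$$
Because $P^\perp$ and $Q^\perp$ are projectors, direct multiplication gives
$$E_i^\top E_i=U_i-U_i^2,\qquad L_1^\top L_1-L_2^\top L_2=2\lambda^2(K_aK_s-K_sK_a).\tag{10}$$
We have $\|E_i\|_2\le1/2$, $\|K_s\|_2\le1$, and $\|L_i\|_2\le2\lambda$. Moreover, $C^\top R_1=-\lambda K_a$ and $D^\top R_2=\lambda K_a$, so $2\lambda\|K_a\|\le\|R_1\|+\|R_2\|$. Using $E_i^\top E_i-L_i^\top L_i=E_i^\top R_i+R_i^\top L_i$, we obtain
$$\begin{aligned}\|(U_1-U_1^2)-(U_2-U_2^2)\|&\le(\tfrac12+2\lambda)(\|R_1\|+\|R_2\|)+4\lambda^2\|K_a\|\\&\le\frac{1+8\lambda}{\sqrt2}\,g.\end{aligned}$$

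We now use a Lyapunov equation, as in the perturbation theory of matrix square roots [15]. With $\Xi=U_1-U_2$ and $\Theta=I-U_1-U_2$,
$$(U_1-U_1^2)-(U_2-U_2^2)=\tfrac12(\Theta\Xi+\Xi\Theta).$$
Since $U_1=(XA-C)^\top P^\perp(XA-C)\preceq(XA-C)^\top(XA-C)$, and likewise for $U_2$, we have $\Theta\succeq\theta I$. The inner product of the right side with $\Xi$ is therefore at least $\theta\|\Xi\|^2$. The Cauchy–Schwarz inequality proves (8).

Next, (5) and $C^\top R_1+D^\top R_2=0$ give $Z^\top HZ=(\Lambda_1+\Lambda_2)/2$. Hence
$$HZ-ZZ^\top HZ=\frac1{\sqrt2}\begin{bmatrix}R_1+C\Xi/2\\R_2-D\Xi/2\end{bmatrix}.$$
The matrices $R_i$ are tangent, while $C\Xi$ and $D\Xi$ are normal. Since $\theta\le1$, the squared norm of this residual is
$$\frac{g^2}2+\frac{\|\Xi\|^2}4\le\frac{(1+8\lambda)^2}{\theta^2}\,g^2.$$
Lemma 2 and (6) now give (9). ∎

The equality of the multipliers at stationary points also removes the penalty error. If $\theta(W)>0$, then $\|XA-C\|_2<1$ and $\|YB-D\|_2<1$. Thus $XA$ and $YB$ have full column rank, and
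$$\widehat A=A(A^\top X^\top XA)^{-1/2},\qquad\widehat B=B(B^\top Y^\top YB)^{-1/2}\tag{11}$$
is feasible for (2).

*Theorem 7:* Suppose that $(S,T)$ carries $W$, $r_{S,T}(W)=0$, and $\theta(W)>0$. Then $(\widehat A,\widehat B)$ is stationary for (2).

*Proof:* We have $XA=PC$, $YB=QD$, and $R_1=R_2=0$. By (8), $\Lambda_1=\Lambda_2=:\Lambda$ and $C^\top PC=D^\top QD=:M\succ0$.

Multiplying $R_1=0$ by $P$ gives $PD=PC(I-\Lambda/\lambda)$. The equation $R_2=0$ reads $QD=D((1+\lambda)I-\Lambda)-\lambda C$. Combining these equations, and then exchanging the blocks, yields
$$PQD=PC\Sigma,\qquad QPC=QD\Sigma,\qquad\Sigma=I-\frac{(1+2\lambda)\Lambda-\Lambda^2}{\lambda}.$$
Thus $M\Sigma$ equals both $C^\top PQD$ and its transpose $D^\top QPC$. The symmetric matrices $M$ and $\Sigma$ therefore commute. Right multiplication by $M^{-1/2}$ gives $PY\widehat B=X\widehat A\Sigma$ and $QX\widehat A=Y\widehat B\Sigma$. Left multiplication by $X_S^\top$ and $Y_T^\top$, respectively, finishes the proof. ∎

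We next show that, under a rank condition, local minimizers have positive margin for every penalty.

*Theorem 8:* Suppose that $(S,T)$ carries $W$, $r_{S,T}(W)=0$, and both $X_S$ and $Y_T$ have rank at least $m$. If $W$ is a local minimizer of (3), then $\theta(W)>0$. If $N\beta>2$, it is enough that $W$ is not a strict saddle.

*Proof:* Here $\theta(W)$ is the smallest eigenvalue of $\Theta=I-U_1-U_2$. A smooth curve $(C(t),D(t))$ through $(C,D)$ lifts to $\Omega$ by setting $A_S(t)=A_S+X_S^\dagger(C(t)-C)$, and similarly for $B$, where $\dagger$ denotes the pseudoinverse. Along the lift, $\Phi=\varphi$. Under either hypothesis, the Hessian form of $\varphi$,
$$\mathcal Q(\xi_1,\xi_2)=\|P^\perp\xi_1\|^2+\|Q^\perp\xi_2\|^2+\lambda\|\xi_1-\xi_2\|^2-\sum_{i=1}^2\mathrm{Tr}(\xi_i\Lambda_i\xi_i^\top),$$
is therefore nonnegative on tangent directions.

Since $R_1=R_2=0$, we have $K_a=0$ and $E_i=L_i$. Hence (10) gives
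$$U_i-U_i^2=\lambda^2(I-K^2),\qquad i=1,2.\tag{12}$$
Thus $U_1$, $U_2$, and $K$ commute with $K^2$. A common right rotation of $A,B,C,D$ preserves the problem and the margin. We may therefore assume that these three matrices are block diagonal along the eigenspaces of $K^2$. Fix a block on which $K^2=(1-\omega^2)I$, with $\omega\ge0$. It suffices to show that $\Theta\succ0$ on this block.

*Case 1: $\omega=0$.* By (12), $U_1$ is a projector on the block. If it is nonzero there, choose a unit vector $v$ with $U_1v=v$. Then $PCv=0$, so $\mathrm{rank}(PC)<m\le\mathrm{rank}(P)$. There is consequently a unit vector $w=Pw$ with $C^\top w=0$. The equation $w^\top R_1=0$ gives $D^\top w=0$. Since $\Lambda_i\succeq U_i\succeq0$,
$$\mathcal Q\big((1+\lambda)wv^\top,\lambda wv^\top\big)\le\lambda^2+\lambda-(1+\lambda)^2<0,$$
a contradiction. Hence $U_1=0$ on the block, and similarly $U_2=0$. Thus $\Theta=I$ there.

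*Case 2: $\omega>0$.* Restrict all matrices to the columns of this block, and set
$$C_\perp=(D-CK)/\omega,\qquad D_\perp=(C-DK)/\omega.$$
Both matrices have orthonormal columns. They are orthogonal to all columns of the original $C$ and $D$, respectively, and $C_\perp^\top D_\perp=-K$.

The equation $R_1=0$ becomes $P^\perp C=CU_1+\lambda\omega C_\perp$. Multiplying it by $C_\perp^\top$ and by $C_\perp^\top P^\perp$ gives
$$C_\perp^\top P^\perp C=\lambda\omega I,\qquad C_\perp^\top P^\perp C_\perp=I-U_1.\tag{13}$$
The analogous identities hold for $D$. Put $G_i=I-2U_i$, so that $G_i^2=(1-4\lambda^2\omega^2)I$ by (12). For symmetric $\Gamma_1,\Gamma_2$, substitution yields
$$\mathcal Q(C_\perp\Gamma_1,D_\perp\Gamma_2)=\sum_{i=1}^2\mathrm{Tr}(\Gamma_iG_i\Gamma_i)+\lambda\,\mathrm{Tr}\big((\Gamma_1+\Gamma_2)K(\Gamma_1+\Gamma_2)\big).$$

Suppose that $v^\top\Theta v\le0$ for a unit vector $v$. At $\Gamma_1=-\Gamma_2=vv^\top$, this nonnegative form equals $2v^\top\Theta v$, so it attains its minimum there. Differentiating in $\Gamma_1$ gives $v^\top\Gamma G_1v=0$ for every symmetric $\Gamma$. Hence $G_1v=0$, which forces
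$$2\lambda\omega=1,\qquad U_1=U_2=I/2.$$
This is impossible if $N\beta>2$, because then $\lambda<1/2$.

It remains to exclude this configuration at a local minimizer. Diagonalize $K$ on the block. Take corresponding columns $c,d,c_\perp,d_\perp$, and put $\rho=c^\top d$. Keeping all other columns fixed, replace $c$ and $d$ by
$$c\cos\tfrac{s+t}2+c_\perp\sin\tfrac{s+t}2,\qquad d\cos\tfrac{s-t}2+d_\perp\sin\tfrac{s-t}2.\tag{14}$$
Their inner product is $\rho\cos s+\omega\sin s$. By (13), the two projection terms of $\varphi$ change by $\frac14\sin(s+t)$ and $\frac14\sin(s-t)$. The total change of $\varphi$ is therefore
$$\chi(s,t)=\lambda\rho(1-\cos s)-\tfrac12(1-\cos t)\sin s.\tag{15}$$
Since $\chi(t^3,t)=-t^5/4+O(t^6)$, the point is not a local minimizer. ∎

We can now prove the main result. For $\epsilon\in(0,1]$, let $n(\epsilon)$ be the total number of indices $k\ge1$ for which $W^k$ is not $\epsilon$-stationary. An $\epsilon$-stationary point then appears within $n(\epsilon)+1$ iterations.

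***Theorem 9:*** Let $X$ and $Y$ be arbitrary, let $\beta>0$, and let $\{W^k\}$ be generated by Algorithm 1 from $W^0\in\Omega$.

1) The sequence has finite length and converges to a stationary point $W^*$ of (3). Moreover, $n(\epsilon)=O(\epsilon^{1/\nu-1})=o(\epsilon^{-1/2})$ for some $\nu\in(1,2)$.

2) If $\theta(W^*)>0$, there are $c>0$ and $\varrho\in(0,1)$ such that
$$\|W^k-W^*\|+r(W^k)\le c\varrho^k.$$
The normalized iterates (11) are then defined for large $k$ and converge R-linearly to a stationary point of (2).

3) If $\Phi(W^0)\le(1-\theta_0)/2$ for some $\theta_0\in(0,1]$, then the conclusions of 2) hold, and
$$n(\epsilon)\le2(1+b\kappa)\,|\mathcal V|\left(1+\ln\frac1\epsilon\right).\tag{16}$$
Here $b=b(1/2)$ and $\kappa=\kappa(\theta_0)$ are the same for all such starts.

4) Suppose that $X_S$ and $Y_T$ have rank at least $m$ for every support pair. Then the conclusions of 2) hold whenever $W^*$ is a local minimizer. If also $N\beta>2$, they hold whenever $W^*$ is not a strict saddle.

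*Proof:* We treat convergence, the linear rate, and the iteration count in turn.

*Convergence.* Apply Lemma 1 to the finitely many functions $\varphi$, and let $\mathcal U$ be the union of their critical values. These functions are bounded, so the largest of their exponents $\nu$ works for all of them. By (6) and $\Phi-\varphi\le\Phi_0$, there is $\kappa'>0$ such that
$$\mathrm{dist}(\Phi_k,\mathcal U)^\nu\le\kappa'r_k^2,\qquad k\ge1.\tag{17}$$
The values $\Phi_k$ decrease to some $\Phi_\infty\ge0$. By (7), $r_k\to0$, so $\Phi_\infty\in\mathcal U$. For large $k$, the gap $u_k=\Phi_k-\Phi_\infty$ equals $\mathrm{dist}(\Phi_k,\mathcal U)$, and $u_{k+1}^\nu\le b\kappa'\Delta_k$. Since $u_k=u_{k+1}+\Delta_k$, it follows that $u_k^\nu\le c\Delta_k$.

If some $u_k$ vanishes, the sequence is constant from then on. Otherwise, the usual concavity argument [3], [4] gives
$$\sqrt{\Delta_k}\le\sqrt c\,\Delta_ku_k^{-\nu/2}\le\frac{\sqrt c}{1-\nu/2}\Big(u_k^{1-\nu/2}-u_{k+1}^{1-\nu/2}\Big).$$
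By (7), the sequence has finite length, and hence a limit $W^*\in\Omega$. Some support pair $(S,T)$ occurs infinitely often. It carries $W^*$, and $r_{S,T}(W^*)=0$ by continuity.

*Linear rate.* Suppose that $\theta(W^*)>0$. For large $k$, inequality (9) holds at $W^k$ with $\kappa_*=\kappa(\theta(W^*)/2)$. As above, $\Phi_\infty\in\mathcal V$ and eventually $u_{k+1}\le b\kappa_*(u_k-u_{k+1})$. Thus
$$u_{k+1}\le\frac{b\kappa_*}{1+b\kappa_*}\,u_k.$$
By (7), $\|W^k-W^*\|\le\sum_{j\ge k}\sqrt{bu_j}$ and $r_{k+1}\le\sqrt{bu_k}$. Both bounds decay geometrically. The map (11) is smooth near $W^*$, so Theorem 7 completes 2). Theorem 8 then gives 4).

*Iteration count.* Suppose that (17) holds for some finite set $\mathcal U$ and some $\nu\in[1,2)$. Define
$$\psi(t)=\max\{\kappa'\epsilon,\ \mathrm{dist}(t,\mathcal U)^\nu\}.$$
This function is $L$-Lipschitz on $[0,\Phi_0]$, where $L$ is independent of $\epsilon$, and $L=1$ if $\nu=1$.

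If $W^{k+1}$ is not $\epsilon$-stationary, then $r_{k+1}^2>\epsilon$. Hence $0<\psi(\Phi_{k+1})\le b\kappa'\Delta_k$, and $\psi\le(L+b\kappa')\Delta_k$ on $[\Phi_{k+1},\Phi_k]$. The integral of $1/\psi$ over this interval is therefore at least $1/(L+b\kappa')$. These intervals have disjoint interiors, so
$$n(\epsilon)\le(L+b\kappa')\int_0^{\Phi_0}\frac{dt}{\psi(t)}\le2(L+b\kappa')|\mathcal U|\int_0^{\Phi_0/2}\frac{dt}{\max\{\kappa'\epsilon,t^\nu\}}.\tag{18}$$
For the last step, bound $1/\psi(t)$ by $\sum_{v\in\mathcal U}1/\max\{\kappa'\epsilon,|t-v|^\nu\}$. Among intervals of a given length, each summand has its largest integral over the one centered at $v$.

For $\nu>1$, the last integral in (18) is $O(\epsilon^{1/\nu-1})$. This completes 1).

Under the hypothesis of 3), inequality (4) gives $\theta(W^k)\ge\theta_0$ for all $k$, and hence $\theta(W^*)\ge\theta_0$. By Theorem 6, (17) holds with $\mathcal U=\mathcal V$, $\nu=1$, and $\kappa'=\kappa\ge1/2$. The last integral in (18) is then at most
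$$\int_0^{1/2}\frac{dt}{\max\{\epsilon/2,t\}}=1+\ln\frac1\epsilon.$$
This proves (16). ∎

The level condition in 3) is easy to meet.

*Corollary 10:* Let $\beta>2m/N$, and let $(A^0,B^0)$ be any feasible point of (2). Replace $B^0$ by $-B^0$ if its total correlation $\mathrm{Tr}((XA^0)^\top YB^0)$ is negative. Then Theorem 9, part 3), applies to $W^0=(A^0,B^0,XA^0,YB^0)$ with $\theta_0=1-2m/(N\beta)$.

*Proof:* We have $\Phi(W^0)=\lambda\big(m-\mathrm{Tr}((XA^0)^\top YB^0)\big)\le\lambda m=(1-\theta_0)/2$. ∎

SRIP implies the rank condition in 4) when $m\le\min\{s_1,s_2\}$, which is necessary for (2) to be feasible. The constant in (16) depends on the data through $\mu$ and $\tau$, and $|\mathcal V|$ can be exponential in the sparsity levels. Thus (16) improves the dependence on the accuracy but is not a polynomial-time bound. Summing (7) also gives $n(\epsilon)\le b\Phi_0/\epsilon$, so a bound of the type in [1] remains available without SRIP.

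## V. Worst-Case Study

This section shows that no larger absolute constant can replace the level $1/2$ in Theorem 9.

### A. Instance

Take $N=2$, $p=q=m=s_1=s_2=1$, and $\lambda>1/2$. Put $\omega=1/(2\lambda)$ and $\rho=\sqrt{1-\omega^2}$. Choose unit vectors $c,d\in\mathbb R^2$ with $c^\top d=\rho$, and define
$$c_\perp=\frac{d-\rho c}\omega,\quad d_\perp=\frac{c-\rho d}\omega,\quad X=\frac{c-c_\perp}{\sqrt2},\quad Y=\frac{d-d_\perp}{\sqrt2}.$$
The data are unit vectors, so SRIP holds with all constants equal to $1$. In the coordinates (14), the computation leading to (15) gives
$$\varphi=\bar\Phi+\chi(s,t),\qquad\bar\Phi=\frac12+\lambda-\sqrt{\lambda^2-\frac14}.$$
The point $\bar W=(1/\sqrt2,1/\sqrt2,c,d)$ is stationary with value $\bar\Phi$. Note that $\bar\Phi\downarrow1/2$ as $\lambda\to\infty$.

### B. Lower Bound

*Theorem 11:* Fix this instance and any parameters of Algorithm 1. There is $c_0>0$ such that, for every sufficiently small $\epsilon$, some start with $\Phi(W^0)<\bar\Phi$ produces no $\epsilon$-stationary iterate $W^k$ with $k<c_0\epsilon^{-1/3}$.

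*Proof:* Write $z=\lambda\rho>0$ and $y=(1-\cos t)/2$. Then
$$\chi=z-z\cos s-y\sin s\ge z-\sqrt{z^2+y^2}\ge-\frac{t^4}{32z}.\tag{19}$$
For small $h>0$, define $W^0$ by $t=h$, $s=\arctan(y/z)=O(h^2)$, $A=X^\top C$, and $B=Y^\top D$. The first inequality in (19) is then an equality, so $\Phi(W^0)<\bar\Phi$.

Let $\mathcal B=\{W\in\Omega:\|W-W^0\|\le h/10\}$. On $\mathcal B$, we have $h/2\le t\le3h/2$, $|s|\le h$, and $A,B\ne0$. Moreover,
$$\partial_s\chi=z\sin s-y\cos s,\qquad\partial_t\chi=-\tfrac12\sin t\sin s.$$
If $z\sin s\le\frac12y\cos s$, then $|\partial_s\chi|$ is at least a constant times $h^2$. Otherwise, $|\partial_t\chi|$ is at least a constant times $h^3$. Since $g^2=2\big((\partial_s\chi)^2+(\partial_t\chi)^2\big)$, inequality (6) gives $r(W)\ge c_1h^3$ on $\mathcal B$, where $c_1>0$ is independent of $h$.

By Theorem 9, the sequence converges to a stationary point, so it leaves $\mathcal B$. Let $j$ be its first exit index. No row is discarded in this instance, so every inner step is a gradient step with bounded step size. The gradients vanish at $\bar W$ and are locally Lipschitz. One iteration therefore multiplies the distance to $\bar W$ by at most a constant, and $\|W^j-\bar W\|=O(h)$.

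By (19) and $\Phi\ge\varphi$, we have $\Phi_0-\Phi_j\le c_2h^4$ for a constant $c_2$. The Cauchy–Schwarz inequality and (7) give
$$\frac{h^2}{100}\le j\sum_{k<j}\|W^{k+1}-W^k\|^2\le j\,b(\bar\Phi)\,c_2h^4.$$
Choose $h=(2\sqrt\epsilon/c_1)^{1/3}$. Then $r(W^k)^2\ge4\epsilon$ for all $k<j$, and $j\ge c_0\epsilon^{-1/3}$. ∎

## VI. Conclusion

For arbitrary data, AMA converges linearly and has logarithmic complexity when its normalized objective starts below $1/2$. If $\beta>2m/N$, any feasible point of JSCCCA supplies such a start, and the normalized limit solves the CCA equations on the selected variables exactly. These results concern stationarity, not global optimality.

Two questions remain open. The instances that make $1/2$ optimal have small $N\beta$, so the best level for a prescribed large penalty is undetermined. For unrestricted starts, a gap remains between the lower bound of order $\epsilon^{-1/3}$ and the upper bound $o(\epsilon^{-1/2})$.
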